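# Interactive Menus Reach the Shannon Limit in Mixed Integer Linear Programming Under Preference Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker values the solutions of a mixed integer linear program through an unknown linear function of $d$ attributes, and repeatedly picks her favorite from a menu of $M$ options. We ask how many menus are needed to find a solution with regret at most $\varepsilon$. For every program and every log-concave prior, we show that the optimal expected number is $R/\log M$, up to an additive term nearly linear in $d$. Here $R$ is the rate–distortion function of the decision, which for $\varepsilon=0$ is the entropy of the optimal solution. Earlier general bounds multiply the amount of information needed by the dimension; ours adds the two, and has leading constant one. The policy uses Thompson samples and a single-objective solver, and certifies its answer. With noisy responses, the channel capacity replaces $\log M$. With integer variables, these menus contain lotteries over solutions. If only pairs of actual solutions may be shown, $R+d+\log(1/\varepsilon)$ comparisons suffice, up to a polylogarithmic factor.

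## 1. Introduction

We begin with an example. A transit agency builds its timetable with a mixed integer linear program (MILP). Each timetable is scored on dozens of attributes, such as operating cost, crew overtime, and the waiting time on each line. The director, who is the decision-maker (DM), ranks timetables by a weighted sum of these attributes. She cannot state her weights, but she can look at a few options and say which she likes best. Her analysts have a prior over the weights and a solver that works for any given weights. How many times must they consult her?

Shah, Astudillo and Frazier (n.d.) introduced this setting. They give three ways to build a single menu of designs, each with a guarantee. Their experiments suggest that a short sequence of menus, with Bayesian updates in between, comes close to the DM's favorite design. They cast this dynamic problem as a partially observable Markov decision process (POMDP), but prove no bound for it.

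Two general answers are available. With $d$ bounded attributes and weights in the simplex, the analysts can learn the weights by bisection. Regret $\varepsilon$ then takes $O(d\log(d/\varepsilon))$ questions, however simple the program is. Alternatively, they can use a linear decision tree, which finds the best of $N$ designs with roughly $d\log N$ questions. Yet $\log N$ bits suffice to name a design, and the prior may make far fewer sufficient.

We show that the factor $d$ is unnecessary. Let $R$ be the least amount of information about the weights that a design with expected regret $\varepsilon$ must carry. For every MILP and every log-concave prior, the least expected number $T^*$ of menus of size $M$ satisfies

$$R\;\le\;T^*\log M\;\le\;R+O\big(d\log(M(d+R))\big).$$

For fixed $M$, this determines the optimal number of rounds in the POMDP to within a factor $1+o(1)$ whenever $R\gg d\log d$. It also links the static and dynamic problems: up to this additive overhead, $T$ menus of size $M$ are worth one optimal menu of size $M^T$.

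The policy solves the MILP for several posterior samples and asks about the two solutions whose utility difference is most uncertain. The proof rests on a noisy copy of the weights that carries little more than $R$ units of information, yet determines the regret of every design up to a small relative error. An exchangeability argument shows that this copy predicts almost all of the DM's answers. Her answers therefore cannot go on being informative for long.

## 2. Literature Review

The POMDP view of preference elicitation is due to Boutilier (2002). Viappiani and Boutilier (2010) show that optimal menus are one-step optimal questions. Astudillo et al. (2023) prove an $o(1/T)$ simple regret rate for this myopic rule under regularity conditions. Polyhedral methods (Toubia et al. 2004) aim to estimate the weights. For finitely many scenarios, greedy rules approximate the optimal policy within a logarithmic factor (Golovin et al. 2010).

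The closest work is that of Pallone et al. (2017), building on Jedynak et al. (2012). They show that suitable choice questions reduce the differential entropy of the weights at the capacity of the response channel. We use their noise model and the same principle of splitting the posterior in capacity-achieving proportions. Information about the weights need not be information about the decision, however. Our contribution is to choose questions for which almost all of it is.

Rate–distortion functions of decisions appear in bandit learning (Russo and Van Roy 2022, Arumugam and Van Roy 2021). There they are multiplied by an information ratio, which for linear models is in general of order $d$.

Another line of work needs no prior. The linear decision trees of Kane et al. (2019) and Hopkins et al. (2020) find the best of $N$ points with about $d\log N$ questions, up to lower-order factors. Guyard et al. (2026) study such trees as policies for integer programs. Cohen-Addad et al. (2025) obtain $O(d\log^2 d\,\log N)$ for subsets of $\{0,1\}^d$ using only comparisons of feasible points. Under a log-concave prior, we replace these products by sums. Bounds of the form "entropy plus lower-order terms" are known for sorting (Fredman 1976, Moran and Yehudayoff 2016) and for planar point location (Arya et al. 2007, Collette et al. 2012). We know of none for general linear optimization in arbitrary dimension.

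Our noisy copy combines the Gibbs test channel of rate–distortion theory (Blahut 1972) with the local geometry of Macbeath regions, which Arya et al. (2017) use for polytope membership.

## 3. Problem Setup

Let $\mathbb X$ be the bounded feasible set of a MILP, and let a linear map $f$ assign $d\ge2$ attributes to each design. Let $Y$ be the vertex set of the polytope $Q=\operatorname{conv}f(\mathbb X)$. We identify each vertex with a design that attains it. We assume that $Q$ has nonempty interior, so that there is no affine relation among the attributes.

The DM's utility is $\theta\cdot y$. Since its scale does not affect her choices, we normalize $\theta$ to lie in the hyperplane $\Theta=\{\theta:a\cdot\theta=1\}$ for a fixed $a\neq0$. The prior $p$ has a log-concave density on $\Theta$. This covers the uniform prior on the simplex used by Shah et al., all of its posteriors after noise-free choices, Dirichlet priors with parameters at least one, and Gaussian priors in which one attribute is money.

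The *regret* of $y$ is
$$r_\theta(y)=\max_{y'\in Y}\theta\cdot y'-\theta\cdot y.$$
It is convex in $\theta$. The maximizer $y^*(\theta)$ is almost surely unique.

In each round, a policy shows $M$ points of $Q$ and observes which one the DM prefers. Without integer variables, these points are feasible designs. With integer variables, they are lotteries over designs, such as rotations among timetables; Section 4.4 dispenses with lotteries. After a random number $T$ of rounds, the policy returns an actual design $\widehat y\in Y$.

For $\varepsilon\ge0$, define
$$R=R(\varepsilon)=\inf\big\{I(\theta;W):\ W\text{ is a random element of }Y,\ \mathbb E\,r_\theta(W)\le\varepsilon\big\},\tag{1}$$
where $I$ is mutual information. Thus $R(0)$ is the entropy of $y^*(\theta)$, and $R(\varepsilon)\le R(0)\le\log|Y|$.

Logarithms are natural unless a base is shown. The letter $C$ denotes an absolute constant that may change from line to line.

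## 4. Solution Approaches

We first give a lower bound and then three policies. Proofs of the theorems are deferred to the appendix.

### 4.1. The Information Bound

Following Pallone et al. (2017), we allow the position of the DM's favorite item to pass through a known discrete memoryless channel before we observe it. Let $\Gamma$ be the capacity of this channel. Without noise, $\Gamma=\log M$.

**Theorem 1.** *Every policy with $\mathbb E\,r_\theta(\widehat y)\le\varepsilon$ has $\mathbb E T\ge R/\Gamma$. Every policy with $\mathbb P(r_\theta(\widehat y)>\varepsilon)\le\delta$ has $\mathbb E T\ge(R-1-\delta\log|Y|)/\Gamma$.*

From now on, responses are noise-free except in Section 4.3.

### 4.2. A Thompson Sampling Approach

A *$K$-slab question* specifies a vector $v$ and thresholds $t_1<\dots<t_{K-1}$, and asks which of the $K$ resulting intervals contains $\theta\cdot v$. One menu of size $K$ answers it. Take $c$ in the interior of $Q$ and $\kappa>0$ small, and show
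$$c+\kappa\big(mv-(t_1+\dots+t_m)a\big),\qquad m=0,\dots,K-1.$$
Item $m$ is better than item $m-1$ exactly when $\theta\cdot v>t_m$, so the choice identifies the interval. Spare positions in a menu can be filled with dominated items, obtained by subtracting a small multiple of $a$.

Put $k=d-1$. For a log-concave posterior $\pi$ on $\Theta$, let $\sigma(v)$ be the standard deviation of $\theta\cdot v$. *Isotropic coordinates* are affine coordinates on $\Theta$ in which $\pi$ has mean zero and identity covariance.

The policy has parameters $K$ and $n$. Put $b=(n+1)\sqrt d$, and repeat the following steps with the current posterior $\pi$.

1. **Sample.** Draw $\theta_1,\dots,\theta_n$ independently from $\pi$, and compute $y_i=y^*(\theta_i)$. Let $v$ be a difference $y_i-y_j$ with the largest $\sigma$.

2. **Split.** If $2b\,\sigma(v)>\varepsilon$, ask the $K$-slab question in direction $v$ whose answers are equally likely.

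3. **Test.** Otherwise, take a grid of spacing $w=1/(44k^2)$ covering $[-3\sqrt k,3\sqrt k]^k$ in isotropic coordinates. Locate each coordinate of $\theta$ in this grid by $K$-slab questions. If $\theta$ lies in a grid cube with center $z$, solve the MILP at the $2k$ points $z\pm(kw/2)e_i$. If $y_1$ has regret at most $\varepsilon$ at all of them, stop and return $y_1$.

The convex hull of these $2k$ points contains the cube. By convexity of regret, the returned design is $\varepsilon$-optimal for the true $\theta$, even if the prior is misspecified.

**Theorem 2.** *There are absolute constants $C_0$ and $C$ with the following property. Let $\varepsilon\ge0$, $M\ge2$ and $n\ge C_0(d+R)^2$. The policy with $K=M$ stops almost surely, returns a design with $r_\theta(\widehat y)\le\varepsilon$, and satisfies*
$$\mathbb E T\le\frac{R+C\,d\log(Mn)}{\log M}.$$

The policy never computes $R$. Any upper bound on it, such as $\log|Y|$, suffices to set $n$. Each iteration makes at most $n+2d$ solver calls. The remaining work consists of sampling from log-concave distributions and finding their moments and quantiles, which we treat as exact operations.

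For $\varepsilon=0$, Theorem 2 finds the DM's exact favorite at the entropy rate. It also compares the dynamic problem with the static problem of Shah et al. Let $\varepsilon_N$ be the expected regret of the best item in an optimal static menu of $N$ designs. By convexity, these designs can be taken from $Y$.

**Corollary 1.** *A policy that uses at most $t$ rounds has expected regret at least $\varepsilon_{M^t}$. Conversely, regret at most $\varepsilon_N$ can be guaranteed with*
$$\mathbb E T\le\frac{\log N+C\,d\log\big(M(d+\log N)\big)}{\log M}.$$

Indeed, once its random seed is fixed, a $t$-round policy has at most $M^t$ possible outputs. For the converse, take $W$ in (1) to be the DM's favorite in the static menu, which gives $R(\varepsilon_N)\le\log N$.

### 4.3. Noisy Responses

Noise destroys the log-concavity of the posterior. We restore it by running the same policy with a large $K$, and answering each slab question by a search in the style of Horstein (1963).

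**Theorem 3.** *Suppose that $\Gamma>0$, and let $\varepsilon\ge0$ and $\alpha,\delta\in(0,1)$. There is a policy with $\mathbb P(r_\theta(\widehat y)>\varepsilon)\le\delta$ and*
$$\mathbb E T\le(1+\alpha)\frac R\Gamma+c\,d\log\frac{d+R}{\delta},$$
*where $c$ depends only on $\alpha$ and the channel.*

For $\delta\le1/\log|Y|$, Theorem 1 gives the corresponding lower bound $(R-2)/\Gamma$.

### 4.4. Menus Without Lotteries

Suppose now that only elements of $Y$ may be shown. We can no longer place thresholds where we like, and every available comparison may have a nearly certain answer. Nevertheless, the bound remains a sum.

**Theorem 4.** *Suppose that all regrets are at most $1$ on the support of $p$. Let $\varepsilon,\delta\in(0,1/2]$ and $\Lambda=\lceil\log_2(1/\varepsilon)\rceil$. There is a policy that shows only pairs of elements of $Y$, has $\mathbb P(r_\theta(\widehat y)>\varepsilon)\le\delta$, and satisfies*
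$$\mathbb E T\le C\,(R+d+\Lambda)\log^6\frac{R+d+\Lambda}{\delta}.$$

For a program with $m$ binary variables, $R\le m$. The number of comparisons is then nearly linear in $m+d+\log(1/\varepsilon)$, whatever the attribute coefficients are. We do not bound the number of solver calls for this policy.

## 5. Limits of the Guarantees

Two examples show that neither the additive term in Theorem 2 nor its use of lotteries can be dropped.

**Theorem 5.** *Consider policies that return $y^*(\theta)$ almost surely.*

1. *For every $d\ge4$, there is an instance with $R(0)\le1$ on which every such policy has $\mathbb E T\ge d\log d/(CM)$.*
2. *For every $N\ge3$, there is an instance with $d=3$ and $R(0)\le\log(N+1)$ on which every such policy that shows only feasible designs has $\mathbb E T\ge N/(16M)$.*

For fixed $M$ and $R$ polynomial in $d$, the worst-case excess over the entropy is therefore $\Theta(d\log d)$. The second example uses geometrically separated scales, in the spirit of the lower bounds of Kane et al. (2017).

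## 6. Conclusion

Under a log-concave prior, the effort required of a decision-maker is governed by the information in the decision. The number of attributes contributes only an additive overhead. A policy built from Thompson samples attains this rate for every MILP and every accuracy, and a variant attains the capacity of any response channel.

We leave three questions open: whether the logarithmic factor on $R$ in Theorem 4 can be removed, whether the overhead in Theorem 2 must grow with $R$, and what happens when the noise depends on the utility gap between the options shown.

## References

Arumugam, D. and Van Roy, B. (2021). Deciding what to learn: A rate-distortion approach. In *ICML*.

Arya, S., da Fonseca, G. D., and Mount, D. M. (2017). Optimal approximate polytope membership. In *SODA*.

Arya, S., Malamatos, T., Mount, D. M., and Wong, K. C. (2007). Optimal expected-case planar point location. *SIAM Journal on Computing*, 37(2).

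Astudillo, R., Lin, Z. J., Bakshy, E., and Frazier, P. I. (2023). qEUBO: A decision-theoretic acquisition function for preferential Bayesian optimization. arXiv:2303.15746.

Blahut, R. (1972). Computation of channel capacity and rate-distortion functions. *IEEE Transactions on Information Theory*, 18(4).

Boutilier, C. (2002). A POMDP formulation of preference elicitation problems. In *AAAI*.

Cohen-Addad, V., d'Orsi, T., Gupta, A., Guruganesh, G., Lee, E., Paes Leme, R., Panigrahi, D., Pittu, M. R., Schneider, J., and Woodruff, D. P. (2025). Combinatorial optimization using comparison oracles. arXiv:2511.15142.

Collette, S., Dujmović, V., Iacono, J., Langerman, S., and Morin, P. (2012). Entropy, triangulation, and point location in planar subdivisions. *ACM Transactions on Algorithms*, 8(3).

Fradelizi, M. (1997). Sections of convex bodies through their centroid. *Archiv der Mathematik*, 69.

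Fredman, M. L. (1976). How good is the information theory bound in sorting? *Theoretical Computer Science*, 1(4).

Golovin, D., Krause, A., and Ray, D. (2010). Near-optimal Bayesian active learning with noisy observations. In *NIPS*.

Guyard, T., Oliveira, C., Schiffer, M., Uchoa, E., and Vidal, T. (2026). Linear decision tree policies for integer linear programs. arXiv:2605.02582.

Hopkins, M., Kane, D., Lovett, S., and Mahajan, G. (2020). Point location and active learning: Learning halfspaces almost optimally. arXiv:2004.11380.

Horstein, M. (1963). Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9(3).

Jedynak, B., Frazier, P. I., and Sznitman, R. (2012). Twenty questions with noise: Bayes optimal policies for entropy loss. *Journal of Applied Probability*, 49(1).

Kane, D. M., Lovett, S., and Moran, S. (2019). Near-optimal linear decision trees for k-SUM and related problems. *Journal of the ACM*, 66(3).

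Kane, D. M., Lovett, S., Moran, S., and Zhang, J. (2017). Active classification with comparison queries. In *FOCS*.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3).

Moran, S. and Yehudayoff, A. (2016). A note on average-case sorting. *Order*, 33.

Pallone, S. N., Frazier, P. I., and Henderson, S. G. (2017). Bayes-optimal entropy pursuit for active choice-based preference learning. arXiv:1702.07694.

Russo, D. and Van Roy, B. (2022). Satisficing in time-sensitive bandit learning. *Mathematics of Operations Research*, 47(4).

Shah, B. A., Astudillo, R., and Frazier, P. I. (n.d.). Mixed integer linear programming under preference uncertainty. Manuscript.

Toubia, O., Hauser, J. R., and Simester, D. I. (2004). Polyhedral methods for adaptive choice-based conjoint analysis. *Journal of Marketing Research*, 41(1).

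Viappiani, P. and Boutilier, C. (2010). Optimal Bayesian recommendation sets and myopically optimal choice query sets. In *NIPS*.

## Appendix

### A.1. Preliminaries

Log-concavity is preserved by affine maps and by conditioning on convex sets. A real log-concave variable $X$ with standard deviation $\sigma>0$ has the following properties (Lovász and Vempala 2007, Section 5).

- **(F1)** Its density is at most $1/\sigma$.
- **(F2)** Each side of its mean has probability at least $1/e$.
- **(F3)** $\mathbb P(|X-\mathbb EX|>t\sigma)\le e^{1-t}$ for all $t\geq0$.

We also use a result of Fradelizi (1997).

- **(F4)** A log-concave density on $\mathbb R^k$ is everywhere at most $e^k$ times its value at its mean.

Given $\pi$ with mean $\mu$, norms and balls $B(\theta,u)$ refer to its isotropic coordinates. Thus $\mathbb E\|\theta-\mu\|^2=k$ and $|(\theta-\theta')\cdot v|\le\|\theta-\theta'\|\,\sigma(v)$. If $y=y^*(\theta)$ and $y'=y^*(\theta')$, then $\theta'\cdot(y-y')\le0$, and so
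$$r_\theta(y')\le(\theta-\theta')\cdot(y-y')\le\|\theta-\theta'\|\,\sigma(y-y').\tag{2}$$

Let $Z$ be generated from $\theta$ using randomness independent of the policy. The *gain* of a question is the mutual information between $Z$ and its answer, given the realized history. The history includes the policy's random draws. By the chain rule and data processing,
$$\mathbb E[\text{sum of all gains}]\le I(\theta;Z).\tag{3}$$
Let $h$ be the binary entropy function. Suppose that an answer takes $K$ values and can be guessed from $Z$ with error probability $\beta$. By Fano's inequality, the gain is at least the entropy of the answer minus $h(\beta)+\beta\log(K-1)$.

**Lemma 1.** *Let $\pi$ be log-concave, and let $U\subseteq\Theta$ be closed and convex with $\pi(U)\ge1/2$. Then $\pi\big(B(\theta,u)\not\subseteq U\mid\theta\in U\big)\le11ku$ for every $u>0$.*

*Proof.* Let $g$ be the density of $\pi(\cdot\mid U)$, and let $m$ be its mean. By (F1), its marginal in each unit direction has density at most $2$. By (F2), $U$ therefore extends at least $1/(2e)$ beyond $m$ in every direction. Hence $B(m,1/(2e))\subseteq U$.

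Put $s=2eu$, where we may assume $s<1$. Every $\theta$ in $U_s=(1-s)U+sm$ has $B(\theta,u)\subseteq U$. By log-concavity and (F4),
$$\int_{U_s}g=(1-s)^k\int_Ug\big((1-s)x+sm\big)\,dx\ge(1-s)^k\int_Ug(x)^{1-s}g(m)^s\,dx\ge(1-s)^ke^{-ks}.$$
The last expression is at least $1-2ks\ge1-11ku$. ∎

The next lemma constructs the noisy copy of the weights. It is used only in the analysis.

**Lemma 2.** *For every $\varepsilon\ge0$ and $\gamma\in(0,1/2]$, there is a random point $Z\in\Theta$ such that, almost surely,*
$$|(Z-\theta)\cdot(y-y')|\le\gamma\big(r_\theta(y)+r_\theta(y')+2\varepsilon\big)\quad\text{for all }y,y'\in Y,\tag{4}$$
*and $I(\theta;Z)\le R+C\,d\log\big(d(1+R)/\gamma\big)$.*

*Proof.* We first find a random design $W$ such that $\theta$ is log-concave given $W$, and
$$I(\theta;W)\le R+2,\qquad\mathbb E\,r_\theta(W)\le(R+2)\varepsilon.\tag{5}$$
For $\varepsilon=0$, take $W=y^*(\theta)$. For $\varepsilon>0$, take $W_0$ feasible in (1) with $I(\theta;W_0)\le R+1$, and let $\nu$ be its law. Define
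$$\mathbb P(W=y\mid\theta)=\frac{\nu(y)\,e^{\theta\cdot y/\varepsilon}}{\sum_{y'}\nu(y')\,e^{\theta\cdot y'/\varepsilon}}.$$
This function is log-concave in $\theta$, so the conditional laws of $\theta$ are log-concave. For each $\theta$, this distribution minimizes the sum of the relative entropy to $\nu$ and the expected regret divided by $\varepsilon$. Moreover, $I(\theta;W)$ is at most the expected relative entropy to $\nu$. Comparing with $W_0$ gives $I(\theta;W)+\mathbb E\,r_\theta(W)/\varepsilon\le R+2$, which implies (5).

Now condition on $W=w$, and use the isotropic coordinates of the conditional law. Let $D_w=\mathbb E[r_\theta(w)\mid W=w]$. For $j\ge1$, put
$$U_j=\{t\in\Theta:r_t(w)\le2^jD_w\},\qquad u_j=\frac{2^{-j}}{11k}.$$
Let $J$ be the least $j$ with $B(\theta,u_j)\subseteq U_j$. By Markov's inequality and Lemma 1, $\mathbb P(J>j\mid W=w)\le2^{1-j}$. Hence $\mathbb E[J\mid W=w]\le3$.

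Put $\eta_w=\varepsilon/(\varepsilon+D_w)$, or $\eta_w=1$ if $\varepsilon=0$. In both cases $\eta_wD_w\le\varepsilon$. Let $Z$ be uniform in the ball around $\theta$ of radius $\varrho=\gamma\eta_w2^{-J}u_J$.

For $y\in Y$, the affine function $\ell(t)=2^JD_w+t\cdot(w-y)$ is nonnegative on $U_J$, because $t\cdot(y-w)\le r_t(w)$. It is thus nonnegative on $B(\theta,u_J)$, so its slope is at most $\ell(\theta)/u_J$. Since $\theta\cdot(w-y)\le r_\theta(y)$,
$$|(Z-\theta)\cdot(w-y)|\le\gamma\eta_w2^{-J}\ell(\theta)\le\gamma\big(\varepsilon+r_\theta(y)\big).$$
Applying this to $y$ and to $y'$ gives (4).

Given $W=w$, we have $\mathbb E\|Z-\mu\|^2\le2k$, so the differential entropy of $Z$ is at most $Ck$. Given also $\theta$, it is at least $k\log(\varrho/\sqrt k)$. Therefore
$$I(\theta;Z\mid W)\le k\,\mathbb E\log\frac{Ck^{3/2}4^J}{\gamma\eta_W}.$$
By Jensen's inequality and (5), $\mathbb E\log(1/\eta_W)\le\log(R+3)$. The bound $I(\theta;Z)\le I(\theta;W)+I(\theta;Z\mid W)$ completes the proof. ∎

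### A.2. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Given the history, each answer carries at most $\Gamma$ units of information about $\theta$. The chain rule gives $I(\theta;\widehat y)\le\Gamma\,\mathbb ET$, which proves the first claim.

For the second, let $W=\widehat y$ if $r_\theta(\widehat y)\le\varepsilon$, and $W=y^*(\theta)$ otherwise. Then $W$ is feasible in (1). Its conditional entropy given $\widehat y$ is at most $\log2+\delta\log|Y|$. Hence $R\le I(\theta;\widehat y)+1+\delta\log|Y|$. ∎

*Proof of Theorem 2.* We showed in Section 4.2 that the output is correct. We now prove that, for every $K\ge2$,
$$\mathbb E[\text{number of }K\text{-slab questions}]\le\frac{R+C\,d\log(Kn)}{\log K}.\tag{6}$$
Take $Z$ from Lemma 2 with $\gamma=1/(16bKn)$. Then $I(\theta;Z)\le R+Cd\log(Kn)$.

Fix an iteration and condition on the history before it. The posterior $\pi$ is the prior conditioned on a polyhedron, so it is log-concave. Put $\theta_0=\theta$ and $y_0=y^*(\theta)$. The points $\theta_0,\dots,\theta_n$ are independent with law $\pi$. Let $G$ be the event that
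$$\|\theta_i-\mu\|\le b\quad\text{and}\quad\sigma(y_0-y_i)\le\sigma(v)\qquad\text{for }i=0,\dots,n.$$

By Markov's inequality, the first condition fails with probability at most $(n+1)k/b^2\le1/n$. If the second fails, then deleting index $0$ strictly reduces the $\sigma$-diameter of $y_0,\dots,y_n$. At most two indices can have this property, so by exchangeability it has probability at most $2/(n+1)$. Thus $\mathbb P(G^c)\le3/n$. On $G$, inequality (2) gives
$$r_\theta(y_i)\le2b\,\sigma(v)\qquad\text{for all }i.\tag{7}$$

*Splits.* Given the samples, the answer to a split is uniform on $K$ values. We guess it by the interval that contains $Z\cdot v$. In a split, $\varepsilon<2b\sigma(v)$. On $G$, inequalities (4) and (7) therefore give $|(Z-\theta)\cdot v|\le8\gamma b\,\sigma(v)$.

By (F1), given the samples, $\theta\cdot v$ lies this close to a threshold with probability at most $16\gamma bK=1/n$. Hence the probability that the iteration splits and the guess is wrong is at most $4/n$. By Fano's inequality and the concavity of $h$, the expected gain of the iteration is at least
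$$\mathbb P(\text{split})\log K-h(4/n)-\frac4n\log K\;\ge\;\big(\mathbb P(\text{split})-\omega\big)\log K,\tag{8}$$
where $\omega=C(\log n)/n$. We may assume that $6/n\le\omega\le1/4$, by taking $C_0$ large.

*Tests.* Let $U=\{t\in\Theta:r_t(y_1)\le\varepsilon\}$. In a test, $G$ implies $\theta\in U$ by (7). Since $\theta$ is independent of the samples, the probability of a test with $\pi(U)<1/2$ is at most $2\,\mathbb P(G^c)\le\omega$.

Now suppose that $\pi(U)\ge1/2$. The $2k$ test points lie within distance $kw=1/(44k)$ of $\theta$. So the test succeeds whenever $\|\theta-\mu\|\le3\sqrt k$ and $B(\theta,kw)\subseteq U$. By Lemma 1 and Markov's inequality, this has probability at least $\frac34\cdot\frac12-\frac19>\frac14$. The run stops only once, so the expected number of such tests is at most $4$.

*Counting.* Let $S$ and $V$ be the expected numbers of splits and tests within any fixed finite number of iterations. By (3), (8) and the bounds on tests,
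$$S\le\frac{I(\theta;Z)}{\log K}+\omega(S+V),\qquad V\le4+\omega(S+V).$$
Adding these and using $n\ge(d+R)^2$ gives
$$S+V\le\frac{2I(\theta;Z)}{\log K}+8\le C\sqrt n\log n.$$
Hence $\omega(S+V)\le C$, so $S\le I(\theta;Z)/\log K+C$ and $V\le C$. By monotone convergence, these bounds hold for the whole run.

A test locates $k$ coordinates, each among at most $Cd^3$ intervals. It therefore uses at most $Cd\log(dK)/\log K$ questions. This proves (6), and taking $K=M$ gives the theorem. ∎

### A.3. Proof of Theorem 3

In this proof, constants $c$ depend only on $\alpha$ and the channel. We first show that the answer $J$ to a $K$-slab question can be found with error probability at most $\beta\le1/2$ in an expected number of rounds at most
$$(1+\alpha/3)\frac{\log K}{\Gamma}+c\log\frac1\beta.\tag{9}$$

Fix a capacity-achieving input distribution. Choose $\eta\in(0,1)$ so that every input distribution within $\eta$ of it, coordinatewise, has mutual information at least $\Gamma/(1+\alpha/3)$. We maintain the posterior of $J$ and distinguish two cases.

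Suppose that every value has posterior probability less than $\eta$. Group the slabs into $M$ consecutive, possibly empty blocks whose probabilities are within $\eta$ of the optimal input probabilities. Ask which block contains $\theta$. This yields at least $\Gamma/(1+\alpha/3)$ units of information about $J$. Since $J$ has entropy at most $\log K$, these rounds account for the first term of (9).

Suppose instead that some value has probability at least $\eta$. Since $\Gamma>0$, two inputs have different output laws. By repeating two threshold questions with these inputs, we check this value with error probability at most $\beta\eta/2$ in $c\log(1/\beta)$ rounds. We stop if the check accepts. Each check accepts with probability at least $\eta/2$, so there are at most $2/\eta$ checks in expectation. This gives the error bound and the second term of (9).

Now take $n=\lceil C_0(d+R)^2\rceil$. Consider an ideal run of the policy of Section 4.2, in which each search is carried out but the correct answer is then used. By (6), the expected number of searches is at most $\bar N=C(R+d\log n)$ for every $K$. Put $\beta=\alpha\delta/(20\bar N)$, so that some search errs with probability at most $\alpha\delta/20$.

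Choose $K$ with $\log K\le c\log(1/\beta)$, large enough that (9) is at most $(1+\alpha/2)(\log K)/\Gamma$. By (6), the expected length of the ideal run is at most
$$\bar T=(1+\alpha/2)\,\frac{R+Cd\log(Kn)}{\Gamma}.$$

The real policy uses the answers that the searches return, and stops after at most $2\bar T/\delta$ rounds. Up to that time, it agrees with the ideal run unless a search errs. It therefore fails with probability at most $\alpha\delta/20+\delta/2\le\delta$. Its expected length is at most
$$\bar T+\frac{\alpha\delta}{20}\cdot\frac{2\bar T}{\delta}=(1+\alpha/10)\,\bar T.$$
Finally, $(1+\alpha/2)(1+\alpha/10)\le1+\alpha$ and $\log(Kn)\le c\log((d+R)/\delta)$. ∎

### A.4. Proof of Theorem 4

Put
$$D=C_1(R+d+\Lambda)/\delta,\qquad L=\log D,\qquad\tau=1/(C_2L^5).$$
Here $C_2$ is a sufficiently large absolute constant, and $C_1$ is sufficiently large in terms of $C_2$. Write $\pi_A=\pi(\cdot\mid A)$.

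The next lemma says that, under a log-concave law, a good design cannot hide at an unpredictable position in a list whose pairwise order is predictable.

**Lemma 3.** *Let $\pi$ be log-concave, let $y_0\in Y$ satisfy $r_\theta(y_0)\le2\rho$ almost surely, and let $\pi(A)\ge1/(2D)$. Let $y_1,\dots,y_N\in Y$ be distinct, with $N\le D^5$, and write $r_i=r_\theta(y_i)$. Suppose that $\min_{i\ge1}r_i\le\rho/4$ and $\max_{i\ge1}r_i\le D^4\rho$ on $A$. Then at least one of the following holds:*

*(a) $\pi_A(r_i\le\rho)\ge\tau$ for some $i\ge1$;*

*(b) $\pi_A(r_i<r_j)\ge\tau$ and $\pi_A(r_i>r_j)\ge\tau$ for some $i,j\ge1$.*

*Proof.* Suppose that both fail. Ties have probability zero, so each pair has one order with $\pi_A$-probability greater than $1-\tau$. Since $\tau<1/3$, this relation is transitive. Relabel the designs so that
$$\pi_A(r_i>r_j)<\tau\qquad\text{for }1\le i<j\le N.\tag{10}$$

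Let $\iota$ be the index of the best of $y_1,\dots,y_N$. As (a) fails, each value of $\iota$ has $\pi_A$-probability less than $\tau$. Put $m=\lceil C_3L^2\rceil$, where the absolute constant $C_3$ is fixed below, before $C_2$. Using the quantiles of $\iota$, choose $1=i_0\le\dots\le i_m=N$ such that $\pi_A(i_\ell\le\iota\le i_{\ell+1})\le2/m$ for each $\ell$.

*Step 1: we find an interval on which regrets are comparable.* Let $s$ range over the $O(L)$ values $2\rho,4\rho,8\rho,\dots$ that are at most $2D^4\rho$. The convex sets
$$U_\ell(s)=\{\theta:\ r_{i_0},\dots,r_{i_\ell}\le s\}$$
decrease with $\ell$. Call $\ell$ *exceptional* if, for some $s$,
$$\pi(U_\ell(s))\ge D^{-2}\quad\text{and}\quad\pi(U_{\ell+1}(s))<0.9\,\pi(U_\ell(s)).$$
Each $s$ contributes $O(L)$ exceptional indices, so there are $O(L^2)$ in all. Choose $C_3$ so that $\iota$ falls in an interval $[i_\ell,i_{\ell+1}]$ with $\ell$ exceptional with $\pi_A$-probability at most $0.1$.

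We claim that, for every other $\ell$ and every $s$,
$$\pi\big(U_\ell(s)\cap\{r_{i_{\ell+1}}>CLs\}\big)\le D^{-2}.\tag{11}$$
This is trivial if $\pi(U_\ell(s))<D^{-2}$. Otherwise, condition on $U_\ell(s)$ and consider $X=\theta\cdot(y_0-y_{i_{\ell+1}})$. This variable is log-concave and lies between $r_{i_{\ell+1}}-2\rho$ and $r_{i_{\ell+1}}$. Thus $|X|\le s$ with probability at least $0.9$. By (F1) and (F2), its standard deviation is at most $3s$ and $|\mathbb EX|\le s$. Now (F3) gives (11).

The $O(mL)$ events in (11) have total $\pi_A$-probability $O(mL/D)\le0.1$. By (10) and the failure of (a), the inequalities $\rho<r_{i_0}\le\dots\le r_{i_m}$ fail with $\pi_A$-probability at most $(m+1)\tau\le0.1$.

Consider any $\theta\in A$ outside these three bad events. Its index $\iota$ lies in $[i_\ell,i_{\ell+1}]$ for some nonexceptional $\ell$, and $r_{i_\ell}\in(s/2,s]$ for some $s$. Then $\theta\in U_\ell(s)$, and so $r_{i_{\ell+1}}\le CLs$. Take the most likely pair $(\ell,s)$, and write $i^-=i_\ell$ and $i^+=i_{\ell+1}$. We obtain an event $E\subseteq A$ with $\pi_A(E)\ge1/(CL^3)$ on which
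$$i^-\le\iota\le i^+,\qquad s/2<r_{i^-}\le r_{i^+}\le CLs.$$

*Step 2: we show that the best design cannot lie in this interval.* For $i^-\le i<j\le i^+$, let $X_{ij}=r_j-r_i$, which is linear in $\theta$. Start with the convex set $U=\{r_{i^+}-r_{i^-}\le CLs\}$, which contains $E$. While some pair has $\pi_U(X_{ij}<0)\ge0.1$, replace $U$ by $U\cap\{X_{ij}\ge0\}$.

After $t$ replacements, $\pi(U)\le0.9^t$, and $\pi_A(E\setminus U)\le t\tau$ by (10). For $t\le\lceil20L\rceil$, the second bound gives
$$\pi(E\cap U)\ge\pi(E)/2\ge D^{-2}.$$
Since $0.9^{20L}<D^{-2}$, the process ends before $\lceil20L\rceil$ replacements. The final set $U$ contains at least half of $E$.

Under $\pi_U$, each $X_{ij}$ is negative with probability less than $0.1$. By (F2), its mean is positive, and it lies between zero and its mean with probability at least $1/e-0.1>1/4$. By (F1), its standard deviation is at most four times its mean.

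The means of the consecutive differences $X_{i,i+1}$ are positive and sum to at most $CLs$. We can therefore cut $[i^-,i^+]$ into $O(L^2)$ blocks of consecutive indices, within which each $X_{ij}$ has mean at most $s/(C_4L)$. For a large absolute constant $C_4$, (F3) gives $\pi_U(|X_{ij}|>s/4)\le D^{-8}$ within each block. Outside a set of probability $D^{-3}\le\pi(E)/4$, every design then has regret within $s/4$ of that of the first design in its block.

Consequently, on at least a quarter of $E$, the first index $i$ of the block containing $\iota$ satisfies
$$r_i\le\rho/4+s/4<s/2<r_{i^-}.$$
By (10), each of the $O(L^2)$ first indices does so with $\pi_A$-probability less than $\tau$. Hence $1/(CL^3)\le CL^2\tau$, which is false for $C_2$ large. ∎

*Proof of Theorem 4.* The policy keeps an incumbent $y_0$, initially arbitrary. It runs one epoch for each $\rho=2^{-1},\dots,2^{-\Lambda}$. Let $q=\pi(r_\theta(y_0)>\rho)$ under the current posterior. The epoch ends when $q<1/D$.

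We first analyze an ideal run. At the end of each epoch, this run is told whether $r_\theta(y_0)\le\rho$, and it aborts if not. It aborts with probability at most $\Lambda/D\le\delta/2$. Until then, its posterior is log-concave and satisfies $r_\theta(y_0)\le2\rho$ almost surely.

*Candidates.* Suppose that $q\ge1/D$. Call $\theta$ *regular* if $\|\theta-\mu\|\le D$ and $y_0$ has regret at most $2\rho$ throughout $B(\theta,D^{-2})$. By Markov's inequality and Lemma 1, $\theta$ is irregular with probability at most $12k/D^2\le1/(2D)$. The event $A$ that $\theta$ is regular and $r_\theta(y_0)>\rho$ therefore has $\pi(A)\ge q/2$.

Let $y=y^*(\theta)$ for a regular $\theta$. The function $t\mapsto t\cdot(y-y_0)$ is nonnegative at $\theta$ and at most $2\rho$ on $B(\theta,D^{-2})$. Hence
$$\sigma(y-y_0)\le2D^2\rho,\qquad|\mu\cdot(y-y_0)|\le3D^3\rho.\tag{12}$$
Among these designs, choose a maximal set $y_1,\dots,y_N$ with $\sigma(y_i-y_j)\ge\rho/(8D)$ for $i\ne j$. By maximality and (2), every regular $\theta$ has $\min_{i\ge1}r_\theta(y_i)\le\rho/4$. By (12), each $r_\theta(y_i)$ is at most $D^4\rho$, both for regular $\theta$ and in expectation under $\pi$.

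*Choice of comparison.* Call a pair of candidates *balanced* if each answer has $\pi$-probability at least $\tau/4$. If a balanced pair exists, we show it.

Otherwise, the mean utilities of any two candidates differ by at least $\sigma(y_i-y_j)/10$. Indeed, a smaller difference would give each answer probability at least $1/e-1/10$, by (F1) and (F2). Together with (12), this gives $N\le D^5$, so Lemma 3 applies. Let $q'$ be the value of $q$ after the next answer.

In case (a), we compare $y_i$ with $y_0$ and keep the winner as incumbent. Then $\mathbb Eq'\le(1-\tau/2)q$.

In case (b), we compare $y_i$ with $y_j$. One answer has probability $s<\tau/4$ under $\pi$, but probability $t\ge\tau/2$ given $r_\theta(y_0)>\rho$. Bayes' rule gives
$$\mathbb E\sqrt{q'}=\sqrt q\,\Big(\sqrt{st}+\sqrt{(1-s)(1-t)}\Big)\le\sqrt q\,\Big(1-\tfrac12\big(\sqrt t-\sqrt s\big)^2\Big).$$
In both cases, $\mathbb E\sqrt{q'}\le(1-\tau/50)\sqrt q$.

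*Counting.* A balanced comparison has $\mathbb E\sqrt{q'}\le\sqrt q$. Let $u$ count the comparisons of types (a) and (b) made so far in the epoch. Then $\sqrt q\,(1-\tau/50)^{-u}$ is a nonnegative supermartingale. Since the epoch continues only while $q\ge1/D$, it contains more than $j$ such comparisons with probability at most $\sqrt D\,(1-\tau/50)^j$. Their expected number over all epochs is therefore at most $C\Lambda L/\tau$.

To count balanced comparisons, take $Z$ from Lemma 2 with $\gamma=D^{-8}$. Guess the answer by the sign of $Z\cdot(y_i-y_j)$. By (4), a wrong guess implies that
$$r_\theta(y_i)+r_\theta(y_j)+2\varepsilon>D^6\rho\qquad\text{or}\qquad|\theta\cdot(y_i-y_j)|\le D^{-2}\rho.$$
Since $\varepsilon\le2\rho$, the first event has probability at most $1/D$ by Markov's inequality. The second has probability at most $16/D$ by (F1). The gain is thus at least $h(\tau/4)-h(17/D)\ge\tau/8$. By (3), the expected number of balanced comparisons is at most $C(R+dL)/\tau$.

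The ideal run therefore has expected length at most $\bar T=CL^6(R+d+\Lambda)$. The real policy acts as though it were never told to abort. It stops after at most $2\bar T/\delta$ rounds, or upon an answer to which it had assigned probability zero. It fails with probability at most $\delta/2+\delta/2$, and its expected length is at most $\bar T+(\delta/2)(2\bar T/\delta)=2\bar T$. ∎

### A.5. Proof of Theorem 5

In both parts, $\theta=(1,x)$ with $x$ uniform in the Euclidean unit ball $\mathbb B\subset\mathbb R^k$. We may fix the policy's random seed.

*Part 1.* For small $\xi>0$, let $g_1,\dots,g_N$ be a $\xi$-net of the unit sphere with $N\le(3/\xi)^k$. The polytope
$$U=\{x:g_i\cdot x\le1-\xi\text{ for all }i\}$$
contains $(1-\xi)\mathbb B$ and lies in the interior of $\mathbb B$. Let design $y_0$ have utility $0$, and let $y_i$ have utility $g_i\cdot x-(1-\xi)$. Then $y_0$ is optimal exactly on $U$. For $\xi$ small enough, $\mathbb P(x\notin U)\le k\xi\le0.1$ and
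$$R(0)\le\log2+k\xi\log N\le1.$$

Each transcript defines a polyhedron $P$ by at most $MT$ affine inequalities $s_j(x)\ge0$. If the transcript has positive probability and returns $y_0$, then $P\cap\mathbb B\subseteq U$. Since $P$ is convex and $U$ lies in the interior of $\mathbb B$, it follows that $P\subseteq U$.

We attach a label to $x$. It consists of the transcript and, for each nonconstant $s_j$, the integer $\lfloor s_j/\sigma_j\rfloor$, where $\sigma_j$ is the standard deviation of $s_j$ given the transcript. When this integer is zero, the label also records $\lfloor\log_2(s_j/\sigma_j)\rfloor$.

Given the transcript, the first integer has bounded variance, and the second has geometric tails by (F1). Each therefore has entropy at most $C$. The transcript has entropy at most $(\log M)\,\mathbb ET$. So the whole label has entropy at most $CM\,\mathbb ET$.

Suppose that $x\in U$ and that $x'$ has the same label. Then $s_j(x')\le2s_j(x)$ for all $j$, so both $x'$ and $2x-x'$ lie in $P\subseteq\mathbb B$. The parallelogram law gives $|x-x'|^2\le1-|x|^2$. Hence the label of $x$ has probability at most $(1-|x|^2)^{k/2}$.

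With probability at least $1-1/e-0.1>1/2$, we have both $x\in U$ and $|x|\ge1-1/k$. The label then has probability at most $(2/k)^{k/2}$. Its entropy is therefore at least $(k/4)\log(k/2)$, which proves Part 1.

*Part 2.* Let $g_1,\dots,g_N$ be equally spaced unit vectors in the plane. Choose $c\in[1/2,1)$ with $c>\cos(2\pi/N)$. The feasible designs are $y_0$, with utility $0$, and $y_1,\dots,y_N$, where $y_i$ has utility $\kappa^i(g_i\cdot x-c)$.

For $\kappa>0$ small enough, every $x$ with $|x|\le1/4$ ranks the designs as
$$y_0\succ y_N\succ\dots\succ y_1.$$
Every $x$ sufficiently close to $g_i$ ranks $y_i$ first, and ranks the remaining designs in this same order.

Suppose that the policy, when $|x|\le1/4$, stops without showing some $y_i$ with $i\ge1$. It then returns the same design for $x$ near $g_i$, and so errs with positive probability. Hence it must show all of $y_1,\dots,y_N$ whenever $|x|\le1/4$. This event has probability $1/16$, so $\mathbb ET\ge N/(16M)$. ∎
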